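\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,bm,booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\gr}{\bm{g}_r}
\newcommand{\gc}{\bm{g}_c}
\newcommand{\gperp}{\bm{g}_r^{\perp}}
\newcommand{\gtan}{\bm{g}_{\mathrm{tan}}}
\newcommand{\gup}{\bm{g}_{\mathrm{up}}}
\newcommand{\hg}{\hat{\bm{g}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
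\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\epf}{\hfill$\blacksquare$}

\title{\LARGE \bf The Price of Dual-Free Policy Gradient\\ in Safe Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Primal methods for safe reinforcement learning avoid a learned Lagrange multiplier and compute each policy update from a fresh batch of $B$ rollouts. We determine what this costs. For finite Constrained Markov Decision Processes with one constraint and softmax policies, under stated regularity conditions, the least number of updates in which any small-step dual-free method can reach and keep accuracy $\eps$ has three regimes. It is at least exponential in a power of $1/\eps$ when $B\le c\log(1/\eps)$. It is $\exp(\Theta(\log^2(1/\eps)))$ for every $B$ between $C\log(1/\eps)$ and $\eps^{-\beta}$, $\beta<1$. It is polynomial once $B$ is of order $\eps^{-1}\log(1/\eps)$. The upper bounds are attained by a gated form of Boundary-Seeking Policy Gradient, whose batches are quadratically smaller than those of switching methods. With two or more constraints no such saving is possible, and the threshold for polynomial time is $\eps^{-2+o(1)}$. In contrast, two rollouts per update give polynomial time if the constraint is known to be active, and one rollout does if a single scalar may be stored. A learned multiplier and prior knowledge of the active boundary are therefore each worth a superpolynomial factor.
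\end{abstract}

\section{Introduction}
Reinforcement learning (RL) agents that act in physical or commercial systems must respect limits on risk and resource use. The usual model for this requirement is the Constrained Markov Decision Process (CMDP) \cite{Altman}, in which expected reward is maximized under a budget on expected cost.

Algorithms for CMDPs differ in what they carry from one update to the next. \emph{Primal--dual methods} \cite{Stooke,Ding,Lu} carry a multiplier. \emph{Primal methods} \cite{CPO,CRPO} and \emph{gradient-manipulation methods} \cite{PCRPO} recompute the balance between reward and cost at every step. Boundary-Seeking Policy Gradient (BSPG), due to Fan, Zhu, Zhang and Wei \cite{BSPG}, is a recent method of this dual-free kind. Its guarantees assume exact gradients, and the sampled version is left open. The sampled guarantees for switching methods spend about $\eps^{-2}$ samples on each update \cite{CRPO,LanZhou}, whereas unconstrained policy gradient works with one. Is this a defect of particular designs, or the price of dropping the multiplier?

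The answer turns on an observation in \cite{BSPG}: a policy gains from spending more cost when it has slack \emph{and} its reward and cost gradients are positively aligned. A correct update must thus follow the conjunction of two signs. On a two-action problem, the mean of any update built from $B$ rollouts is a polynomial in these two quantities. We show that such a polynomial can follow the conjunction below the sampling resolution only by being extremely small. If the constraint is known to be active, the alignment test is unnecessary and the obstruction disappears. Our contributions, summarized in Table~\ref{tab}, are:
\begin{enumerate}
\item We prove that every small-step dual-free method needs $\exp(\Omega(\log^2\frac1{\eps B}))$ updates with one constraint, and $\exp(\Omega(\log^2\frac1{\eps^2 B}))$ with two. For rules that may also read the policy and use vanishing steps, the best attainable limiting error is $e^{-\Theta(B)}$.
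\item We introduce Gated BSPG, prove its global last-iterate convergence to accuracy $\eps$ from samples, and show that it matches the one-constraint lower bound at both batch-size thresholds and in the regime between them.
\item We show that constant batches suffice for polynomial time under the boundary optimality hypothesis of \cite{BSPG}, or with one stored scalar.
\end{enumerate}

\begin{table}[t]
\centering
\caption{Updates needed for accuracy $\eps$. Here $L=\log(1/\eps)$ and $\beta\in(0,1)$ is fixed.}
\label{tab}
\footnotesize
\begin{tabular}{@{}lll@{}}
\toprule
Setting & Batch size & Updates\\
\midrule
Dual-free, one constraint & $B\le cL$ & $\ge\exp(\eps^{-1/9})$\\
 & $CL\le B\le\eps^{-\beta}$ & $\exp(\Theta(L^2))$\\
 & $B\ge CL/\eps$ & $\eps^{-O(1)}$\\
\midrule
Dual-free, two or more & $B\le\eps^{-2\beta}$ & $\exp(\Omega(L^2))$\\
 & $B\ge CL/\eps^2$ & $\eps^{-O(1)}$\\
\midrule
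Constraint known active & $B=2$ & $\eps^{-O(1)}$\\
One stored scalar & $B=1$ & $\eps^{-O(1)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\textbf{Primal--dual methods} have polynomial last-iterate guarantees, including under function approximation \cite{Ding,Lu}. Their multiplier can oscillate and needs tuning \cite{Stooke}, which is the usual argument for removing it \cite{CRPO}. Our results quantify a benefit on the other side: it accumulates evidence across batches.

\textbf{Primal methods} include CPO \cite{CPO}, cooperative stochastic approximation \cite{LanZhou} and CRPO \cite{CRPO}. The guarantees for the last two estimate the constraint to accuracy $\eps$ before each step. For instance, \cite[Thm.~1]{CRPO} uses at least order $\eps^{-2}$ evaluation samples per update. We know of no earlier lower bound on the batch size that applies to all dual-free updates for CMDPs.

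\textbf{Gradient-manipulation methods} \cite{PCRPO,BSPG} are nonlinear in their gradient estimates and hence biased. In multi-objective optimization this bias has been handled by growing batches \cite{LiuVicente} or by tracking variables \cite{MoCo}, the latter following \cite{WFL}. We take the tangential--normal decomposition from \cite{BSPG} and the log-barrier argument for global optimality from \cite{AKLM}.

\textbf{Sign representation by polynomials} supplies our main tools. The link between unbiased estimation and polynomials goes back to Halmos \cite{Halmos}. Minsky and Papert \cite{MP} showed that the conjunction of two majorities has no sign representation of bounded degree. Beigel, Reingold and Spielman \cite{BRS} obtained logarithmic degree from Newman's rational approximation \cite{Newman}, and Sherstov \cite{Sherstov} proved this optimal. Our logarithmic batch threshold is a counterpart of these results, and our small-batch gate is the construction of \cite{BRS}. The quasi-polynomial regime needs a different statement, about the \emph{size} of a sign-representing polynomial of arbitrary degree. We prove it by finding a dominant monomial, an idea from the theory of amoebas \cite{PR,Purbhoo}.

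\section{Preliminaries}

A finite CMDP has a state set $\cS$, action sets $\cA_s$, a transition kernel, an initial distribution, a discount $\gamma\in(0,1)$ and a threshold $d$. The observed rewards $r_t$ and costs $c_t$ may be random and lie in $[-1,1]$. Put $H=1/(1-\gamma)$ and $n=\sum_s|\cA_s|$, and assume $|d|\le H$. For $k\in\{r,c\}$ let $J_k(\pi)=\EE_\pi\sum_t\gamma^tk_t$, and define
\[
\delta(\pi)=J_c(\pi)-d,\qquad J^\star=\max_{\pi:\,\delta(\pi)\le0}J_r(\pi).
\]
The \emph{error} of $\pi$ is $\max\{J^\star-J_r(\pi),\delta(\pi)\}$, and $\pi$ is \emph{$\eps$-optimal} if its error is at most $\eps$. With several constraints, $\delta$ is replaced by the largest residual.

We use softmax policies $\pi_{\bth}(a|s)\propto e^{\theta_{s,a}}$, $\bth\in\RR^n$. Write $d^\pi$ for the normalized discounted state distribution and $A_k^\pi$ for the advantages. Then $J_k$ has a bounded Lipschitz gradient in $\bth$, and \cite{AKLM}
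\begin{align}
\partial J_k/\partial\theta_{s,a}&=H\,d^\pi(s)\,\pi(a|s)\,A_k^\pi(s,a),\label{eq:pg}\\
J_k(\pi')-J_k(\pi)&=H\,\EE_{s\sim d^{\pi'},\,a\sim\pi'}A_k^\pi(s,a).\label{eq:pdl}
\end{align}

A \emph{rollout} at $\bth$ is a trajectory of $\pi_{\bth}$ with its rewards and costs, together with one extra independent action $b_s\sim\pi_{\bth}(\cdot|s)$ for each state. The extra actions need no interaction with the environment. They allow the score function to be estimated from the rollout alone.

A \textbf{dual-free method} with batch size $B$ is an iteration
\begin{equation}
\bth_{t+1}=\bth_t+U(Z_t),\label{eq:df}
\end{equation}
where $Z_t$ consists of $B$ independent rollouts at $\bth_t$ and a fresh random seed. The measurable map $U$ is arbitrary. It may project, normalize, clip, switch or correct for bias, and it may be tuned to $\eps$ and to the number of updates. Its \emph{step length} is $\sup\norm{U}_\infty$. We also consider \emph{policy-dependent rules}
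\begin{equation}
\bth_{t+1}=\bth_t+\alpha_tU(\pi_{\bth_t},Z_t),\qquad\norm{U}_\infty\le1,\label{eq:pd}
\end{equation}
with deterministic steps $\alpha_t>0$. These may use exact scores and Fisher matrices.

A method \emph{solves} a CMDP in $T$ updates if, from every $\bth_0\in[-1,1]^n$, with probability at least $0.9$ all $\bth_t$ with $T/2\le t\le T$ are $\eps$-optimal.

\section{Quadrant Principle}
\label{sec:quad}

The obstruction already appears with a single decision. The agent chooses $a\in\{-1,+1\}$ in the initial state. It then moves to an absorbing state with one action and no reward or cost. All thresholds are zero. Put $u=(\theta_+-\theta_-)/2$ and $m=\EE a=\tanh u$. A \emph{sign} is a random variable with values $\pm1$.

In the CMDP $\sM_{x,y}$, where $|x|\le1$ and $|y|\le\frac12$, the reward and cost are conditionally independent signs with means $xa$ and $(a+y)/2$. Thus $J_r=xm$ and $\delta=(m+y)/2$. We set
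\[
z=(z_1,z_2)=(x,\,-m-y),
\]
so that $z_1$ measures gradient alignment and $z_2$ measures slack.

The CMDP $\sN_x$, where $|x|\le\frac12$, has two constraints. The reward is $a$, and the costs are $a/2$ and $(a-\xi)/2$, where $\xi$ is an independent sign with mean $x$. Here we set $z=(x-m,\,-m)$.

Let $\sigma(z)=1$ if $z_1>0$ and $z_2>0$, and $\sigma(z)=-1$ otherwise. This is the direction in which $m$ has to move.

\begin{proposition}[Required direction]
\label{prop:dir}
Let $|m|\le\frac12$. Every policy whose mean action $m'$ satisfies $\sigma(z)(m'-m)\le0$ has error at least $|z_1z_2|/2$ in $\sM_{x,y}$, and at least $\min\{|z_1|,|z_2|\}/2$ in $\sN_x$.
\end{proposition}
\pf Errors are nonnegative, so assume $z_1z_2\ne0$. In $\sM_{x,y}$ we have $|z_1|,|z_2|\le1$. If both are positive, the reward gap is $x(-y-m')\ge z_1z_2$. If $z_2<0$, the violation is at least $|z_2|/2$. If $z_1<0$, the optimum is at $m=-1$ and the gap is $|x|(1+m')\ge|z_1|/2$. In $\sN_x$ we have $J^\star=\min\{0,x\}$. If both coordinates are positive, the gap is at least $\min\{z_1,z_2\}$. If $z_k<0$, a constraint is violated by at least $|z_k|/2$.\epf

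The product of $\sigma$ over the four quadrants is $-1$, while the product of the four signs of any monomial is $+1$. The next theorem shows that this mismatch cannot be avoided unless the polynomial is very small near the origin.

\begin{theorem}[Quadrant Principle]
\label{thm:quad}
Let $F(z)=\sum f_{ij}z_1^iz_2^j$ be a real polynomial of degree at most $N$ in each variable, with all $|f_{ij}|\le1$. For $\ell\ge100$ put $\kappa=\max_{i,j}|f_{ij}|e^{-2\ell(i+j)}$.

(a) $|F(z)|\le4\kappa$ whenever $|z_1|,|z_2|\le e^{-2\ell}/2$.

(b) Suppose $\kappa>0$ and $\min\{N,\ell^{-1}\log(1/\kappa)\}\le\ell/50$. Then there are real $\rho_1,\rho_2$ with $e^{-2\ell}\le|\rho_k|\le e^{-\ell}$ such that
\[
\sigma(z)F(z)\le-\kappa/2\quad\text{whenever } z_1/\rho_1,\ z_2/\rho_2\in[1,2].
\]
\end{theorem}
\pf Part (a) follows from $\sum_{i,j}2^{-i-j}=4$. For (b), consider the convex function
\[
\Phi(p_1,p_2)=\max_{i,j}\,\bigl(\log|f_{ij}|+ip_1+jp_2\bigr)
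\]
on $[-2\ell,-\ell]^2$. There $\Phi\ge\log\kappa$, so every maximizing pair has $i+j\le\ell^{-1}\log(1/\kappa)$ as well as $i,j\le N$. Both slopes of $\Phi$ therefore lie in $[0,k]$, where $k=\ell/50$.

Place in the square a grid of spacing $10$ with $q\times q$ interior points, where $q=\lfloor\ell/10\rfloor-1\ge4k$. At an interior point let $\Delta$ be the sum of the horizontal and vertical second differences of $\Phi$. Along each row or column, the second differences telescope to at most $10k$. Hence some interior point $p$ has $\Delta\le20k/q\le5$.

Let $(i_0,j_0)$ be a maximizing pair at $p$, and let $A$ be its affine function. The values of $\Phi-A$ at the four neighbors of $p$ are nonnegative and sum to $\Delta$, so each is at most $5$. If $(i,j)$ has sup-distance $\nu\ge1$ from $(i_0,j_0)$, its affine function gains $10\nu$ on $A$ at one of the neighbors. At $p$ it is therefore at most $A+5-10\nu$.

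Now let $|z_1|e^{-p_1},|z_2|e^{-p_2}\in[1,2]$. Relative to its value at $p$, the ratio of the two monomials changes by a factor of at most $4^\nu$. There are at most $8\nu$ pairs at distance $\nu$, and $\sum_{\nu\ge1}8\nu4^\nu e^{5-10\nu}<\frac12$. So on these four boxes $F$ has the sign of $f_{i_0j_0}z_1^{i_0}z_2^{j_0}$, and $|F|\ge\kappa/2$. By parity, this sign differs from $\sigma$ on at least one box.\epf

\begin{remark}[Where the thresholds come from]
For the mean of an update built from $B$ rollouts, the coefficient bound holds after $z$ is rescaled by about $B^{-1/2}$. By Proposition~\ref{prop:dir}, the sign matters down to scale $\sqrt\eps$ with one constraint and down to scale $\eps$ with two. The range of scales in between closes at $B\approx\eps^{-1}$ and $B\approx\eps^{-2}$, respectively.
\end{remark}

\section{Gated Boundary-Seeking Policy Gradient}
\label{sec:algo}

We now construct methods for general CMDPs. The tangential term of BSPG reduces the problem to the two signs of Section~\ref{sec:quad}, and a gate on the normal term resolves them. With $\mu$ from Assumptions~\ref{asm:cov} and~\ref{asm:reg} below, set
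\[
\tau=\eps^2,\qquad\iota=\tau/(4n),\qquad\Lambda=12H/\mu.
\]

\subsection{Gradient Decomposition}
Define the barrier-regularized reward
\[
f(\bth)=J_r(\pi_{\bth})+\tau\sum_{s,a}|\cA_s|^{-1}\log\pi_{\bth}(a|s)\le J_r(\pi_{\bth}).
\]
Put $\gr=\nabla f$, $\gc=\nabla\delta$ and $\chi=\inner{\gr}{\gc}$. Write $\gr=\gperp+\lambda_0\gc$, where $\lambda_0=\chi/\norm{\gc}^2$, and $\lambda_0=0$ if $\gc=\bm0$. Clearing the denominator gives a tangential direction that is polynomial in the gradients:
\[
\gtan=\norm{\gc}^2\gr-\chi\gc=\norm{\gc}^2\gperp.
\]

\subsection{The Gated Update}
Up to a positive factor $W(\bth)$, the mean update is
\begin{equation}
\gup=\gr+M\gtan-\lambda(\bth)\gc,\qquad M=K^2/\iota^2,\label{eq:up}
\end{equation}
where $K\ge\Lambda$ is a bound on $|\lambda|$. We call the induced multiplier $\lambda(\bth)$ a \emph{gate} if:
\begin{itemize}
\item[(G1)] $\lambda\ge\Lambda$ whenever $\delta\ge0$;
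\item[(G2)] $\lambda\ge-\eps^3$ whenever $\chi<0$;
\item[(G3)] $\lambda\le\lambda_0/2$ whenever $\delta\le-\eps^2$, $\lambda_0|\delta|\ge\eps/4$ and $\lambda_0\norm{\gc}\ge\iota$.
\end{itemize}
Condition (G3) asks for slack to be spent only when the recoverable reward $\lambda_0|\delta|$ is significant.

\subsection{Unbiased Estimation}
Given a rollout, draw independent times $i,j$, each equal to $t\ge0$ with probability $(1-\gamma)\gamma^t$. With $\bm e_{s,a}$ the coordinate vectors, put $\bm v=\bm e_{s_i,a_i}-\bm e_{s_i,b_{s_i}}$ and
\begin{align*}
\hat\delta&=Hc_i-d,\qquad\hg_c=H^2c_{i+j}\bm v,\\
\hg_r&=H^2r_{i+j}\bm v+\tau\bigl(|\cA_s|^{-1}-\one\{b_s=a\}\bigr)_{s,a}.
\end{align*}
By \eqref{eq:pg}, these are unbiased for $\delta,\gc,\gr$. Their norms are at most $G=2H^2+2n$. With superscripts denoting independent rollouts, $\hat\chi=\inner{\hg_r^1}{\hg_c^2}$ is unbiased for $\chi$, and
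\[
\hg_{\mathrm{tan}}=\inner{\hg_c^1}{\hg_c^2}\hg_r^3-\inner{\hg_r^1}{\hg_c^2}\hg_c^3
\]
is unbiased for $\gtan$.

\subsection{Two Gates}
Each gate comes with unbiased estimates $(\hat W,\hat Y)$ of $(W,W\lambda)$, which Algorithm~\ref{alg} uses.

\textbf{Threshold gate.} Let $\rho=\mu\sqrt\eps/4$ and $N=\lceil2G^4\rho^{-2}\log(2\eps^{-6})\rceil$. Let $\bar\chi$ and $\bar\delta$ be averages of $N$ independent copies of $\hat\chi$ and $\hat\delta$. With one further independent $\hat\delta$, set $\hat W=W=1$ and
\begin{equation}
\hat Y=4\Lambda\eps^{-2}\,\hat\delta\,\one\{\bar\chi\ge\rho\}+2\Lambda\one\{\bar\delta\ge-\rho\},\quad\lambda=\EE\hat Y.\label{eq:thr}
\end{equation}
Here $K=4\Lambda G\eps^{-2}+2\Lambda$ and $B=3N+4$. When the alignment is clearly positive, the signed residual drives the policy to the boundary. Otherwise the policy backs off by about $\sqrt\eps$. This loses only about $\eps$, because the alignment is then also $O(\sqrt\eps)$.

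\textbf{Rational gate.} Let $k=\lceil5\log_2(1/\eps)\rceil$ and, following \cite{Newman,BRS},
\[
\psi(z)=\prod_{j=0}^k(z+2^{-j})^2,\quad D(z)=\psi(z)+\psi(-z),\quad q=\frac\psi D.
\]
With $z_1=\chi/G^2$ and $z_2=-\delta/G$, set
\begin{equation}
\lambda=\Lambda\bigl(16-10q(z_1)-10q(z_2)\bigr),\quad W=D(z_1)D(z_2).\label{eq:rat}
\end{equation}
Both $W$ and $W\lambda$ are linear combinations of the four products $\psi(\pm z_1)\psi(\pm z_2)$. We obtain $\hat W$ and $\hat Y$ by using an independent estimate of $z_1$ or $z_2$ in each linear factor of such a product. They are bounded uniformly in $\eps$, since $\prod_j(1+2^{-j})^2<23$. Here $K=16\Lambda$ and $B=6k+9$.

\begin{algorithm}[t]
\caption{Gated BSPG}
\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\bth_0$, accuracy $\eps$, step size $\alpha$, gate \eqref{eq:thr} or \eqref{eq:rat}
\For{$t=0,1,2,\dots$}
\State Collect $B$ rollouts at $\bth_t$
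\State Form $\hg_r^1,\hg_c^1,\hg_{\mathrm{tan}}$ from the first three
\State Form $\hat W,\hat Y$ from the others
\State $\bth_{t+1}\gets\bth_t+\alpha\bigl[\hat W(\hg_r^1+M\hg_{\mathrm{tan}})-\hat Y\hg_c^1\bigr]$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}
\label{sec:theory}

We state the lower bound, then the matching upper bounds, then the separations and extensions. All proofs are in the Appendix. The upper bounds use the following conditions, for some $\mu\in(0,1]$.

\begin{assumption}[Coverage and strict feasibility]
\label{asm:cov}
We have $d^\pi(s)\ge\mu$ for all $\pi$ and $s$, and some policy has $\delta\le-\mu$.
\end{assumption}

\begin{assumption}[Regular boundary]
\label{asm:reg}
We have $\norm{\gc}\ge\mu$ whenever $|\delta|\le\mu$.
\end{assumption}

Assumption~\ref{asm:reg} is the constraint regularity of \cite{BSPG}, imposed only near the boundary. Given coverage, it holds for some $\mu$ unless a deterministic policy has cost exactly $d$. Indeed, if it fails for every $\mu$, compactness gives a policy with $\delta=0$ and $\pi A_c^\pi\equiv0$. By \eqref{eq:pdl}, each deterministic policy in its support then has $\delta=0$.

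The hard instances are regular. In $\sM_{x,y}$ we have $\norm{\gc}=\sqrt2(1-m^2)/4$, and $|\delta|\le\frac18$ implies $|m|\le\frac34$. Both assumptions therefore hold with $\mu_\gamma=\min\{\frac18,\gamma,1-\gamma\}$. Assumption~\ref{asm:cov} holds for $\sN_x$ with the same constant.

Unless called absolute, constants and the meaning of ``small $\eps$'' may depend on $n$, $H$, $\mu$ and the number of constraints.

\begin{theorem}[Lower Bound]
\label{thm:lower}
There is an absolute constant $Q_0$ with the following property. Take either the family $\{\sM_{x,0}\}$ with $h=\sqrt{2\eps}$, or the family $\{\sN_x\}$ with $h=2\eps$. Suppose $Q=1/(h^2B)\ge Q_0$. Consider a dual-free method with batch size $B$ and step length at most $h$. Suppose that, on every member of the family and from every $\bth_0\in[-1,1]^n$, the expected number of $\eps$-optimal iterates among $\bth_1,\dots,\bth_T$ is at least $T/4$. Then
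\[
\log T\ge(\log Q)^2/2450.
\]
If moreover $B\le(\log Q)/1050$, then $\log(8T)\ge Q^{1/8}$.
\end{theorem}

Any method that solves these CMDPs in $T$ updates meets the hypothesis on the iterates. The step restriction is mild: the steps of CRPO are of order $\eps$.

\begin{theorem}[Global Convergence of Gated BSPG]
\label{thm:upper}
Under Assumptions~\ref{asm:cov} and~\ref{asm:reg}, for small $\eps$ and a suitable constant step size, Algorithm~\ref{alg} is a dual-free method of step length at most $\eps$ that solves the CMDP in $T$ updates, where:

(a) with the threshold gate, $B=O(\eps^{-1}\log(1/\eps))$ and $T=\eps^{-O(1)}$;

(b) with the rational gate, $B\le30\log_2(1/\eps)+15$ and $T=\exp(O(\log^2(1/\eps)))$.

\noindent If instead $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$, then with either gate, almost surely all sufficiently late iterates are $\eps$-optimal.
\end{theorem}

Fix $\gamma$, a constant $\mu\le\mu_\gamma$, and a bound $n_0\ge3$ on $n$. Let $T^\star(\eps,B)$ be the least $T$ such that, for each choice of state set, action sets and threshold, a single dual-free method with batch size $B$ and step length at most $\sqrt\eps$ solves in $T$ updates all one-constraint CMDPs satisfying Assumptions~\ref{asm:cov} and~\ref{asm:reg}. Since a method may ignore rollouts, the two theorems give our main result.

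\begin{corollary}[Three Regimes]
\label{cor:main}
Fix $\beta\in(0,1)$. There are $c,C>0$ such that, for all small $\eps$ and with $L=\log(1/\eps)$,
\[
\log T^\star(\eps,B)\ \begin{cases}
\ge\eps^{-1/9},&B\le cL,\\
=\Theta(L^2),&CL\le B\le\eps^{-\beta},\\
=O(L),&B\ge CL/\eps.
\end{cases}
\]
\end{corollary}

In the middle regime the total number of rollouts is also superpolynomial. Enlarging the batch from $C\log(1/\eps)$ to $\eps^{-0.99}$ changes only the constant in the exponent. Either of two small additions removes this cost.

\begin{theorem}[Boundary Knowledge or Memory]
\label{thm:sep}
Let Assumption~\ref{asm:cov} hold and let $\eps$ be small.

(a) Suppose some optimal policy has $\delta=0$. Then the dual-free method with $B=2$ and direction $\hg_r^1-\eps^{-3}\hat\delta^{(2)}\hg_c^1$, where $\hat\delta^{(2)}$ comes from the second rollout, solves the CMDP in $\eps^{-O(1)}$ updates.

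(b) Without that hypothesis, a method with $B=1$ that stores one scalar, from which its multiplier is computed, solves the CMDP in $\eps^{-O(1)}$ updates.

\noindent Both methods have step length at most $\eps$.
\end{theorem}

By the boundary optimality theorem of \cite{BSPG}, the hypothesis in (a) holds whenever no unconstrained reward maximizer is feasible.

With two or more constraints, Theorem~\ref{thm:lower} excludes polynomial time at step length $\eps$ for $B\le\eps^{-2\beta}$. The exponent $2$ is exact.

\begin{theorem}[Several Constraints]
\label{thm:multi}
For any fixed number of constraints, under Assumption~\ref{asm:cov} and for small $\eps$, a dual-free method with $B=O(\eps^{-2}\log(1/\eps))$ and step length at most $\eps$ solves the CMDP in $\eps^{-O(1)}$ updates.
\end{theorem}

Finally, in the small-step limit the obstruction persists for rules that read the policy. Call a rule \eqref{eq:pd} \emph{piecewise continuous} if, on the family $\{\sM_{x,y}\}$, its mean is continuous in the policy outside a fixed finite set. This allows switching and clipping.

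\begin{theorem}[Policy-Dependent Rules]
\label{thm:policy}
Fix a piecewise continuous rule with batch size $B$. For each statement below there are an instance $\sM_{x,y}$, a start $\bth_0\in[-1,1]^n$ and a finite $C_U$ such that, for every step sequence, the statement holds with probability at least $1-C_U\sum_t\alpha_t^2$.

(a) Every iterate has error greater than $\frac1{10}e^{-\sqrt2\pi B}$.

(b) For a given $\eps$ with $Q=1/(2\eps B)\ge Q_0$, no $\bth_t$ with $\sum_{k<t}\alpha_k\le\sqrt\eps\,e^{(\log Q)^2/2450}$ is $\eps$-optimal.
\end{theorem}

Hence no such rule with a fixed batch size converges to the optimum for all Robbins--Monro step sequences. Together with Theorem~\ref{thm:upper}(b), this shows that the best limiting error that can be guaranteed is $e^{-\Theta(B)}$.

\begin{remark}[Comparison with CRPO]
Switching methods test feasibility to accuracy $\eps$. With several constraints, our results show that the resulting batch exponent is optimal. With one constraint, boundary seeking lowers it from $2$ to $1$, and no dual-free method lowers it further. This comparison concerns batch size. Our polynomial bounds on $T$ have large exponents and do not improve known total sample complexities.
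\end{remark}

\begin{remark}[Scope of the theory]
The lower bounds concern one fixed rule applied with small steps, from starts that may be infeasible. They do not cover persistent critics, momentum, rules that change on a schedule, or long resetting jumps, each of which can act as memory. In particular, they do not cover the actor--critic implementation in \cite{BSPG}. The constant $C_U$ depends on the rule, so Theorem~\ref{thm:policy} is informative only for small steps. All results are asymptotic in $\eps$, and the constants are not optimized.
\end{remark}

\section{Conclusion}
A dual-free update must decide from one batch whether slack exists and whether it is worth spending. We showed that this conjunction governs the complexity of small-step primal safe RL. With one constraint, quasi-polynomial time becomes possible at batch size $\Theta(\log(1/\eps))$ and polynomial time at $\eps^{-1+o(1)}$, and Gated BSPG attains both thresholds. Knowing that the constraint is active, or storing one scalar, reduces the batch size needed for polynomial time to a constant. The optimal total sample complexity at the polynomial threshold remains open.

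\appendix

\subsection{Two Drift Lemmas}
The first lemma is a standard estimate in the style of Hajek \cite{Hajek}.

\begin{lemma}
\label{lem:barrier}
Let $X_t$ be adapted, with increments bounded by $h<w$. Suppose that whenever $0<X_t<w$, the next increment has conditional mean at most $-a<0$ and conditional second moment at most $b$. Put $\eta=\min\{1/h,a/b\}$. The probability that $X$ passes from $(-\infty,0]$ to $[w,\infty)$ within $T$ steps is at most $Te^{-\eta(w-h)}$.
\end{lemma}
\pf Since $e^z\le1+z+z^2$ for $|z|\le1$, the process $e^{\eta X_t}$ is a supermartingale while $X_t\in(0,w)$. An excursion above $0$ starts at height at most $h$, so it reaches $w$ with probability at most $e^{-\eta(w-h)}$. There are at most $T$ starting times.\epf

\begin{lemma}
\label{lem:conv}
Let $\bth_{t+1}=\bth_t+\alpha_t\hg_t$. Let $\Psi$ be a function such that $\Psi\ge J^\star-\eps$ implies $\eps$-optimality, and call $\bth$ \emph{low} if $\Psi(\bth)<J^\star-\eps/2$. Let the integer $\Gamma$ bound $1/\eps$, $J^\star-\Psi(\bth_0)$, $\norm{\hg_t}$, $\norm{\nabla\Psi}$ and the Lipschitz constant of $\nabla\Psi$. Suppose $\inner{\EE_t\hg_t}{\nabla\Psi(\bth_t)}\ge1/\Gamma$ whenever $\bth_t$ is low.

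If $\alpha_t=\Gamma^{-8}$ and $T=\Gamma^{11}$, the steps have length at most $\eps$, and all $\bth_t$ with $T/4\le t\le T$ are $\eps$-optimal with probability $1-O(1/\Gamma)$. If $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$, almost surely all sufficiently late iterates are $\eps$-optimal.
\end{lemma}
\pf Put $X_t=J^\star-\eps/2-\Psi(\bth_t)$. For the constant step, its increments are at most $\Gamma^{-6}$ in absolute value. When $X_t>0$, their conditional mean is at most $-\Gamma^{-9}+\Gamma^{-13}/2\le-\Gamma^{-9}/2$. By optional stopping, the first time with $X_t\le0$ has mean at most $4\Gamma^{10}$. It therefore exceeds $T/4$ with probability at most $16/\Gamma$. By Lemma~\ref{lem:barrier} with $\eta=\Gamma^3/2$, a later rise to $\eps/2$ by time $T$ has probability at most $\Gamma^{11}e^{-\Gamma^2/8}$.

For diminishing steps, $X_{t+1}\le X_t-\alpha_t/\Gamma+\xi_t$ whenever $X_t>0$. Here $\xi_t$ is a martingale difference of size $O(\alpha_t)$ plus a term $O(\alpha_t^2)$, so $\sum\xi_t$ converges almost surely. Hence every excursion above $0$ ends, and the heights of late excursions tend to $0$.\epf

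\subsection{Proof of Theorem~\ref{thm:lower}}
Throughout, $Q$ is larger than a suitable absolute constant. Put $L_T=\log(8T)$. If $L_T\ge Q^{1/8}$, both conclusions hold, so assume $L_T<Q^{1/8}$. Define $\varrho$, $\ell$ and $w$ by
\[
\varrho=(216BL_T)^{-1/2}=he^{3\ell},\qquad w=he^\ell=\varrho e^{-2\ell}.
\]
Then $e^{6\ell}=Q/(216L_T)$, so $e^\ell\ge Q^{1/7}$. It suffices to prove
\begin{equation}
\min\{3B,\ \ell^{-1}\log T\}>\ell/50.\label{eq:goal}
\end{equation}
Indeed, \eqref{eq:goal} gives the bound on $\log T$ and also $B>(\log Q)/1050$.

In both families a batch is equivalent to $2B$ signs of mean $m$, $B$ signs of mean $x$, and further randomness whose law is fixed, all independent. The first group consists of the actions and the extra actions. The second consists of the products (action)$\times$(reward) in $\sM_{x,0}$, and of the signs $\xi$ in $\sN_x$. In $\sM_{x,0}$, the product (action)$\times$(cost) has the fixed mean $\frac12$. Let $V$ be the increment of $u$, so that $|V|\le h$. Let $\mathcal W=\{(x,m):|x|,|m|\le\varrho\}$.

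\textbf{Step 1: the noise is comparable across $\mathcal W$.}
Take two points of $\mathcal W$. Under the first, their log-likelihood ratio is a sum of $3B$ independent terms. Each is bounded by $3\varrho$ in absolute value and has mean at most $4\varrho^2/(1-\varrho^2)\le5\varrho^2$. The total mean is below $0.1$. By Hoeffding's inequality, the likelihood ratio exceeds $2$ with probability at most $\exp(-1/(216B\varrho^2))\le1/T$. With $v=\min_{\mathcal W}\EE V^2$, we obtain
\begin{equation}
v\le\EE V^2\le2v+h^2/T\quad\text{on }\mathcal W.\label{eq:comp}
\end{equation}

\textbf{Step 2: the drift is a bounded polynomial.}
Write $\omega_i$ for the signs of mean $x$ and $\omega_j'$ for those of mean $m$. Then
\[
\EE_{x,m}V=\EE_{0,0}\Bigl[V\prod_{i=1}^B(1+x\omega_i)\prod_{j=1}^{2B}(1+m\omega_j')\Bigr].
\]
In the coordinates $z$ this is a polynomial $P(z)$ of degree at most $3B$. For complex $|z_1|,|z_2|\le\varrho$ we have $|x|\le2\varrho$ and $|m|\le\varrho$. Cauchy--Schwarz then gives
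\[
|P|\le h(1+4\varrho^2)^{B/2}(1+\varrho^2)^B\le2h.
\]
By Cauchy's estimates, $F(z)=P(\varrho z)/(2h)$ has coefficients of modulus at most $1$. Let $\kappa$ be as in Theorem~\ref{thm:quad}. Part (a) of that theorem gives
\begin{equation}
|\EE V|\le8h\kappa\quad\text{if }|z_1|,|z_2|\le w/2.\label{eq:small}
\end{equation}

\textbf{Step 3: success forces the noise to be small.}
Use the \emph{test instance} $\sM_{h,0}$ or $\sN_0$. There every $\eps$-optimal policy has $|m|\le h$, and so $|u|\le2h$. Let $\phi$ be the even $C^1$ function with $\phi(0)=0$ whose second derivative is $1$ for $|u|<3h$, is $-\frac1{16}$ for $3h<|u|<51h$, and is $0$ beyond. Then $|\phi'|\le3h$ and $0\le\phi\le77h^2$, and $\phi$ is constant for $|u|\ge51h$.

For $|u|\le52h$, Taylor's formula, \eqref{eq:comp} and \eqref{eq:small} show that $\EE\phi(u+V)-\phi(u)$ is at least
\[
\frac v2\one\{|u|\le2h\}-\frac{2v+h^2/T}{32}-24h^2\kappa.
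\]
For $|u|>52h$ the increment of $\phi$ is zero, so the same bound holds. Summing over $t=1,\dots,T$ and using the hypothesis gives
\[
77h^2\ge T\Bigl(\frac v8-\frac v{16}-24h^2\kappa\Bigr)-\frac{h^2}{32}.
\]
Together with \eqref{eq:comp}, this yields, for $C_1=3300$,
\begin{equation}
\EE V^2\le C_1h^2\max\{\kappa,1/T\}\quad\text{on }\mathcal W.\label{eq:noise}
\end{equation}

\textbf{Step 4: $\kappa>1/T$.}
Suppose not. Start the test instance at $u_0=w/4$, and stop when $|u-u_0|\ge w/8$. Over $T$ steps, the stopped process accumulates drift at most $8h$ by \eqref{eq:small}, and variance at most $C_1h^2$ by \eqref{eq:noise}. By Kolmogorov's inequality, it stops with probability at most $C_1/(e^\ell/8-8)^2<\frac14$. If it does not stop, then $u>w/8>2h$ throughout and no iterate is $\eps$-optimal. This contradicts the hypothesis.

\textbf{Step 5: a barrier.}
Suppose \eqref{eq:goal} fails. Since $\log(1/\kappa)<\log T$, Theorem~\ref{thm:quad}(b) applies. It gives a box in the $z$-plane, with sides at least $w$, on which $\sigma$ is constant and
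\[
w\le|z_1|,|z_2|\le2\varrho e^{-\ell},\qquad\sigma\,\EE V\le-h\kappa.
\]
All points of the box correspond to points of $\mathcal W$. Choose the instance $x$ and the start $u_0$ that correspond to its center, and put $X_t=\sigma(u_t-u_0)$. While $|X_t|\le w/2$, the point $z$ stays in the box.

Apply Proposition~\ref{prop:dir} at the policy with $X=w/2$. Since $w>h$, no policy with $X\le w/2$ is $\eps$-optimal. By \eqref{eq:noise} and Lemma~\ref{lem:barrier} with $\eta=1/(C_1h)$, the level $w/2$ is reached by time $T$ with probability at most
\[
T\exp\bigl(-(e^\ell/2-1)/C_1\bigr).
\]
This is below $\frac14$, because $\log T<Q^{1/8}$ and $e^\ell\ge Q^{1/7}$. The hypothesis is again contradicted, so \eqref{eq:goal} holds.\epf

\subsection{Proof of Theorem~\ref{thm:upper}}
For a real number $\nu$, call $\bth$ \emph{$\nu$-stationary} if $\norm{\gr-\nu\gc}\le2\iota$.

\begin{lemma}
\label{lem:land}
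Let Assumption~\ref{asm:cov} hold and let $\eps$ be small. If $\bth$ is $\nu$-stationary, then:

(i) $J_r(\pi')-\nu\delta(\pi')\le J_r(\bth)-\nu\delta(\bth)+\tau/\mu$ for all $\pi'$;

(ii) if $|\nu|\le\eps^{-4}$, then $f(\bth)\ge J_r(\bth)-\eps/8$;

(iii) if $\nu\ge\Lambda/2$, then $\delta(\bth)\le-\mu/2$.

\noindent Moreover, (iv) every policy with $J_r-\Lambda\delta_+\ge J^\star-\eps$ is $\eps$-optimal.
\end{lemma}
\pf Let $A=A_r^\pi-\nu A_c^\pi$. Each coordinate of $\gr-\nu\gc$ is at most $\tau/(2n)$, and $|\cA_s|\le n$. So \eqref{eq:pg} gives
\[
Hd^\pi(s)\pi(a|s)A(s,a)\le\tau\pi(a|s)-\tau/(2n).
\]
Hence $A\le\tau/(H\mu)$, and \eqref{eq:pdl} gives (i).

The same inequality gives $\pi(a|s)\bigl(\tau+2H^2(1+|\nu|)\bigr)\ge\tau/(2n)$. In (ii) we therefore have $\pi\ge\eps^7$, and $J_r-f\le7n\eps^2\log(1/\eps)\le\eps/8$.

For (iii), apply (i) to the strictly feasible policy. This gives $\nu(\delta+\mu)\le3H$, and $\nu\ge6H/\mu$.

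For (iv), the reward bound is immediate. If $\delta>0$, mix the occupancy measure with that of the strictly feasible policy, giving the latter weight $\delta/(\delta+\mu)$. The mixture is feasible, so $J_r\le J^\star+2H\delta/\mu$. Hence $(\Lambda-2H/\mu)\delta\le\eps$, and $\delta\le\eps$.\epf

\textbf{The potential.} Let $S$ vanish on $(-\infty,-\eps^2]$ and have derivative $S'(\delta)=\min\{1,(1+\delta/\eps^2)_+\}$. Then $\delta_+\le S(\delta)\le\delta_++\eps^2/2$. Put
\begin{equation}
\Psi=f-\Lambda S(\delta),\quad\nabla\Psi=\gr-\bar\lambda\gc,\quad\bar\lambda=\Lambda S'(\delta).\label{eq:psi}
\end{equation}
By (iv), $\Psi\ge J^\star-\eps$ implies $\eps$-optimality. The gradient of $\Psi$ is bounded and $O(\eps^{-2})$-Lipschitz.

Suppose $\bth$ is low, has $\delta<0$, and is $\nu$-stationary for some $\nu\in[0,\Lambda]$. Part (i) for an optimal policy and part (ii) give $\Psi\ge J^\star-\nu|\delta|-\eps/8-O(\eps^2)$. Therefore
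\begin{equation}
\nu|\delta|\ge\eps/4.\label{eq:slack}
\end{equation}

\textbf{Every gate ascends.} We claim that $\inner{\gup}{\nabla\Psi}\ge\iota^2/2$ at each low point. By orthogonality,
\begin{align*}
\inner{\gup}{\nabla\Psi}&=(1+M\norm{\gc}^2)\norm{\gperp}^2+E,\\
E&=(\lambda_0-\lambda)(\lambda_0-\bar\lambda)\norm{\gc}^2.
\end{align*}
We always have $E\ge-\frac14(\lambda-\bar\lambda)^2\norm{\gc}^2\ge-K^2\norm{\gc}^2$. If $\norm{\gperp}\ge\iota$, the claim follows from $M\iota^2=K^2$.

Otherwise $\bth$ is $\nu$-stationary whenever $|\nu-\lambda_0|\norm{\gc}\le\iota$, and in particular for $\nu=\lambda_0$. We show that $E\ge\iota^2/2$.

\emph{Case $\delta\ge0$.} By (iii), $\lambda_0<\Lambda/2$ and $\bth$ is not $\Lambda$-stationary. So $(\Lambda-\lambda_0)\norm{\gc}>\iota$. Since $\bar\lambda=\Lambda\le\lambda$ by (G1), we get $E\ge\iota^2$.

\emph{Case $\delta<0$.} By \eqref{eq:slack}, $\bth$ is not $0$-stationary. Hence $|\lambda_0|\norm{\gc}>\iota$ and $|\lambda_0|>\iota/G\ge2\eps^3$.

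If $\lambda_0<0$, then (G2) gives $\lambda\ge\lambda_0/2$. As $\bar\lambda\ge0$, we get $E\ge\lambda_0^2\norm{\gc}^2/2\ge\iota^2/2$.

If $\lambda_0>0$, then $\lambda_0|\delta|\ge\eps/4$ and $\delta\le-\eps^2$. This follows from \eqref{eq:slack} when $\lambda_0\le\Lambda$, and from (iii) when $\lambda_0>\Lambda$. Thus $\bar\lambda=0$, and (G3) gives $\lambda\le\lambda_0/2$. Again $E\ge\iota^2/2$.

\textbf{The threshold gate.} We have $\lambda=4\Lambda\eps^{-2}\delta p_1+2\Lambda p_2$, where $p_1=\Pr(\bar\chi\ge\rho)$ and $p_2=\Pr(\bar\delta\ge-\rho)$. By Hoeffding's inequality, each average deviates from its mean by $\rho$ or more with probability at most $\eps^6$.

If $\delta\ge0$, then $p_2\ge\frac12$, which gives (G1). If $\chi<0$, then $p_1\le\eps^6$ and $\lambda\ge-4\Lambda G\eps^4$, which gives (G2).

Now assume the hypotheses of (G3). If $\delta\le-2\rho$, then $\lambda\le2\Lambda\eps^6\le\iota/(2G)\le\lambda_0/2$. Otherwise $|\delta|<2\rho\le\mu$, and Assumption~\ref{asm:reg} gives
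\[
\chi=\lambda_0\norm{\gc}^2\ge\frac{\eps\mu^2}{8\rho}=2\rho.
\]
So $p_1\ge\frac12$, and $\delta\le-\eps^2$ gives $\lambda\le-2\Lambda+2\Lambda=0$.

\textbf{The rational gate.} We have $0\le q\le1$, and $q(z)\le\frac12$ for $z\le0$. For $z\in[2^{-k},1]$, all the ratios $|z-2^{-j}|/(z+2^{-j})$ are at most $1$, and one is at most $\frac13$. Hence $q(z)\ge\frac9{10}$ there.

If $\delta\ge0$ or $\chi<0$, then $\lambda\ge\Lambda$. This gives (G1) and (G2). Under the hypotheses of (G3), $z_2\ge\eps^2/G\ge2^{-k}$. If also $z_1\ge2^{-k}$, then $\lambda<0$. Otherwise $0<\chi<G^2\eps^5$, and for small $\eps$,
\[
\lambda_0=\frac{(\lambda_0\norm{\gc})^2}\chi\ge\frac{\iota^2}{G^2\eps^5}\ge32\Lambda\ge2\lambda.
\]
Finally, $D(z)\ge\psi(|z|)\ge2^{-k(k+1)}$, so $W\ge4^{-k(k+1)}$.

\textbf{Conclusion.} The direction in Algorithm~\ref{alg} has mean $W\gup$ and norm $\eps^{-O(1)}$. Lemma~\ref{lem:conv} therefore applies, with $\Gamma=\eps^{-O(1)}$ for the threshold gate and $\Gamma=4^{k(k+1)}\eps^{-O(1)}$ for the rational gate.\epf

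\subsection{Proof of Theorem~\ref{thm:sep}}
(a) The direction is an unbiased gradient of $\Psi=f-\delta^2/(2\eps^3)$. If $\Psi\ge J^\star-\eps$, then $J_r\ge J^\star-\eps$ and $\delta^2\le2\eps^3(2H+\eps)\le\eps^2$.

If $\norm{\nabla\Psi}\le2\iota$, then $\bth$ is $\nu$-stationary with $\nu=\delta/\eps^3$. Apply Lemma~\ref{lem:land}(i) to an optimal policy on the boundary. This gives $J^\star\le J_r-\delta^2/\eps^3+\tau/\mu$, so by (ii) the point is not low. Lemma~\ref{lem:conv} applies with $\Gamma=\eps^{-O(1)}$.

(b) As in \cite{WFL}, store a running average $\zeta_{t+1}=(1-\beta)\zeta_t+\beta\hat\delta_t$, with $\zeta_0=0$ and $\beta=\eps^{11}$. Use the direction $\hg_r-\Lambda S'(\zeta_t)\hg_c$, the potential \eqref{eq:psi}, and the step size and horizon of Lemma~\ref{lem:conv} for $\Gamma=\lceil\eps^{-5}\rceil$.

A low point is not $\bar\lambda$-stationary. For $\delta\ge0$ this is Lemma~\ref{lem:land}(iii). For $\delta<0$ it follows from \eqref{eq:slack}, since $\bar\lambda|\delta|\le\Lambda\eps^2$. Thus $\norm{\nabla\Psi}>2\iota$ at low points.

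Let $\delta_t=\delta(\bth_t)$ and $e_t=\zeta_t-\delta_t$. If $|e_t|\le\eps^5$, the mean direction is within $\Lambda G\eps^3\le\iota$ of $\nabla\Psi$. At a low point, its inner product with $\nabla\Psi$ is then at least $2\iota^2\ge1/\Gamma$. Moreover,
\[
e_{t+1}=(1-\beta)e_t+\beta(\hat\delta_t-\delta_t)+(\delta_t-\delta_{t+1}).
\]
Unroll this recursion for $t\ge t_0=\lceil\eps^{-12}\rceil$. The initial error contributes at most $Ge^{-1/\eps}$. The motion of $\delta$ contributes at most $G\Gamma^{-7}/\beta\le G\eps^{24}$. The noise is a martingale sum whose squared increment bounds total at most $4G^2\beta$. By Azuma's inequality and a union bound, $|e_t|\le\eps^5$ for all $t_0\le t\le T$ with probability $1-o(1)$.

Modify the process by using $\delta_t$ in place of $\zeta_t$ in the direction whenever $t\ge t_0$ and $|e_t|>\eps^5$. The modified process satisfies Lemma~\ref{lem:conv} from time $t_0\le T/4$ on. It agrees with the original up to time $T$ with probability $1-o(1)$.\epf

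\subsection{Proof of Theorem~\ref{thm:multi}}
Let there be $I$ constraints, and put $\rho=\eps/(100\Lambda I)$. Round each $\hat\delta_i$ without bias to $\pm G$, and let $\bar\delta_i$ average $N$ independent copies. Then $\Pr(\bar\delta_i\ge-\rho)=p(\delta_i)$ for a fixed $N$-Lipschitz function $p:[-G,G]\to[0,1]$. For a suitable $N=O(\eps^{-2}\log(1/\eps))$, we have $p\ge\frac12$ on $[0,G]$ and $p\le\eps^2$ on $[-G,-2\rho]$.

With one further rollout, $\hg_r-2\Lambda\sum_i\one\{\bar\delta_i\ge-\rho\}\hg_{c_i}$ is an unbiased gradient of
\[
\Psi=f-2\Lambda\sum_i\int_{-G}^{\delta_i}p\ \le\ J_r-\Lambda\max_i(\delta_i)_+.
\]
Parts (i), (ii) and (iv) of Lemma~\ref{lem:land} hold for several constraints with the same proofs. In particular, $\Psi\ge J^\star-\eps$ implies $\eps$-optimality.

Suppose $\norm{\nabla\Psi}\le2\iota$, and put $\nu_i=2\Lambda p(\delta_i)$. If $\delta_i<0$, both $\nu_i|\delta_i|$ and $2\Lambda\int_{-G}^{\delta_i}p$ are at most $2\Lambda(2\rho+G\eps^2)\le\eps/(20I)$. Part (i) for the strictly feasible policy gives $\sum_i\nu_i(\delta_i+\mu)\le3H$. If some $\delta_j\ge0$, the left side would be at least $12H-\eps/20$, which is impossible. So all $\delta_i<0$.

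Part (i) for an optimal policy and part (ii) now give $\Psi\ge J^\star-\eps/10-\eps/8-\tau/\mu$. The point is therefore not low, and Lemma~\ref{lem:conv} applies with $\Gamma=\eps^{-O(1)}$.\epf

\subsection{Proof of Theorem~\ref{thm:policy}}
Write $u_{t+1}=u_t+\alpha_tV_t$ with $|V_t|\le1$, and let $F(u;x,y)$ be the conditional mean of $V_t$. The law of one rollout is affine in $x$ and affine in $y$. Hence $F$ is a polynomial of degree at most $B$ in each.

\textbf{Crossing an interval.} Fix an instance and an interval $[u_0,u_1]$. Let $\Phi$ be strictly increasing on $\RR$, with bounded first and second derivatives. Suppose $\Phi'F\le\nu$ on the interval, where $\nu\in\{0,1\}$. We claim that, from the start $u_0$ and with probability at least $1-C_U\sum\alpha_t^2$,
\begin{equation}
u_t>u_1\ \Longrightarrow\ \nu\sum_{k<t}\alpha_k\ge\tfrac12\bigl(\Phi(u_1)-\Phi(u_0)\bigr).\label{eq:cross}
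\end{equation}
Let $R_t=\sum_{k<t}\alpha_k\Phi'(u_k)(V_k-F(u_k))$. Apply Taylor's formula from the last visit to $(-\infty,u_0]$ until the first passage above $u_1$. This bounds $\Phi(u_1)-\Phi(u_0)$ by
\[
\nu\sum_{k<t}\alpha_k+2\sup_k|R_k|+C\sup_k\alpha_k+C\sum_k\alpha_k^2.
\]
By enlarging $C_U$, we may assume that $\sum\alpha_k^2$ is as small as we wish. Kolmogorov's inequality for the martingale $R_t$ then proves the claim.

Take $\Phi(u)=u$ and $\nu=0$, and reflect if $\sigma=-1$. It follows that an interval on which $\sigma F\le0$ is a \emph{trap}: started at one end, with the stated probability the process never crosses it in the direction $\sigma$. Proposition~\ref{prop:dir}, applied at the other end, then bounds the error of all iterates from below.

\textbf{Part (a).} Suppose first that $F(u;\cdot,\cdot)$ is the zero polynomial at every continuity point with $|m|<\frac14$. Then $\sM_{1,1/2}$ has a trap with error at least $\frac18$.

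Otherwise fix such a point at which the polynomial is nonzero, and write it as $P(z_1,z_2)$. The \emph{amoeba} of $P$ is the image of its zeros in $(\mathbb C\setminus\{0\})^2$ under $(\log|z_1|,\log|z_2|)$. Passare and Rullg{\aa}rd \cite{PR} proved that the area of the amoeba of a nonzero polynomial in two variables is at most $\pi^2$ times the area of its Newton polygon. Here this bound is at most $\pi^2B^2$.

In logarithmic coordinates, the conditions
\[
\rho_1<1,\qquad\rho_2<\tfrac14,\qquad\rho_1\rho_2>\tfrac15e^{-\sqrt2\pi B}
\]
define a triangle of area $\frac12(\sqrt2\pi B+\log\frac54)^2>\pi^2B^2$. So for some such pair, $P$ has no zero on the torus $|z_1|=\rho_1$, $|z_2|=\rho_2$.

By the argument principle, the number $j$ of zeros of $P(\cdot,z_2)$ in $|z_1|<\rho_1$ is constant on $|z_2|=\rho_2$. For $z_2=\pm\rho_2$, nonreal zeros come in conjugate pairs, so $P(\rho_1,z_2)P(-\rho_1,z_2)$ has sign $(-1)^j$. The four values $P(\pm\rho_1,\pm\rho_2)$ thus have a positive product, and $\sigma P<0$ at one of them. That point defines an instance with $|y|<\frac12$. By continuity, a short interval around the chosen $u$ is a trap on which $|z_1z_2|/2>\frac1{10}e^{-\sqrt2\pi B}$.

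\textbf{Part (b).} Put $h=\sqrt{2\eps}$, $\varrho=1/(2\sqrt B)=he^{3\ell}$ and $w=he^\ell$. Let
\[
P(z)=\frac1h\int_0^hF(u;z_1,-z_2)\,du.
\]
Take likelihood ratios with respect to $x=y=0$ and apply Cauchy--Schwarz. For complex $|z_1|,|z_2|\le\varrho$, this gives $|P|\le(1+\varrho^2)^{B/2}(1+\varrho^2/3)^{B/2}\le2$. So Theorem~\ref{thm:quad} applies to $P(\varrho z)/2$.

On $[0,h]$ the true slack coordinate is $z_2-m$, which differs from $z_2$ by at most $h$. Hence, if $|z_1|,|z_2|\ge w/2$, Proposition~\ref{prop:dir} places every $\eps$-optimal policy beyond $[0,h]$ in the direction $\sigma(z)$.

If $\kappa\ge e^{-\ell^2/50}$, Theorem~\ref{thm:quad}(b) gives such a point with $\sigma P<0$. Then $\sigma F<0$ on a subinterval of $[0,h]$, which is a trap.

Otherwise take $z_1=z_2=w/2$, where $\sigma=1$ and $P\le8e^{-\ell^2/50}$. If $F<0$ at a continuity point in $(0,h)$, there is again a trap. If not, $F$ has a smooth positive majorant $\tilde F$ on $[0,h]$ with average at most $9e^{-\ell^2/50}$. Choose $\Phi'=1/\tilde F$ on $[0,h]$. By Cauchy--Schwarz, $\Phi(h)-\Phi(0)\ge he^{\ell^2/50}/9$. By \eqref{eq:cross} with $\nu=1$, an $\eps$-optimal iterate requires $\sum_{k<t}\alpha_k\ge he^{\ell^2/50}/18$. Since $\ell=\frac16\log(Q/4)$, this exceeds the stated bound for large $Q$.\epf

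\end{document}
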